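\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}{Question}

\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{A short proof that finite support duals suffice in semi-infinite linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Basu, Martin and Ryan proved that a semi-infinite linear program with constraint space $\R^\N$ has an algebraic Lagrangian dual equivalent to its finite support (Haar) dual. We derive their theorem in a few lines from one coordinatewise inequality: the part of a sequence $y$ beyond index $m$ is bounded by $1/m$ times the fixed sequence $(i\,|y(i)|)_{i\in\N}$. The proof is direct and relies on no outside result. A second short argument shows that, for the constraint space $\R^I$ with $I$ of any cardinality, the two duals attain exactly the same objective values.
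\end{abstract}

\end{frontmatter}

\section{Introduction}

We first fix notation, which follows \cite{bmr}. For a set $I$, let $\R^I$ be the vector space of all real functions on $I$, and let $\R^I_+$ be the cone of nonnegative ones. Inequalities, products and absolute values of functions are taken coordinatewise. We write $e^i$ for the indicator function of the index $i$, and $\N=\{1,2,\dots\}$.

The value of a linear functional $\psi$ at $y\in\R^I$ is written $\langle y,\psi\rangle$. No continuity is assumed. The functional is \emph{positive} if it is nonnegative on $\R^I_+$, and the positive functionals form the \emph{algebraic dual cone} $(\R^I_+)'$. Applying a positive $\psi$ to $z+y$ and $z-y$ shows that
\begin{equation}\label{eq:monotone}
|y|\le z \quad\Longrightarrow\quad |\langle y,\psi\rangle|\le\langle z,\psi\rangle .
\end{equation}
Let $\R^{(I)}_+$ be the set of $u\in\R^I_+$ for which $\supp(u)=\{i: u(i)\neq 0\}$ is finite. Each such $u$ defines the positive functional $y\mapsto\sum_{i\in I}u(i)y(i)$. This functional takes the value $u(i)$ at $e^i$, so it determines $u$, and we regard $\R^{(I)}_+$ as a subset of $(\R^I_+)'$.

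\paragraph{Semi-infinite linear programs}
The data $a^1,\dots,a^n,b\in\R^I$ and $\phi\in\R^n$ define the program
\begin{equation}\label{eq:SILP}
\begin{array}{rl}
\inf_{x\in\R^n} & \phi^\top x\\
\text{s.t.} & \sum_{k=1}^n a^k(i)x_k\ge b(i),\quad i\in I.
\end{array}\tag{SILP}
\end{equation}
With $\R^I$ as the constraint space, its \emph{algebraic Lagrangian dual} is
\begin{equation}\label{eq:DSILP}
\begin{array}{rl}
\sup & \langle b,\psi\rangle\\
\text{s.t.} & \langle a^k,\psi\rangle=\phi_k,\quad k=1,\dots,n,\\
& \psi\in(\R^I_+)'.
\end{array}\tag{DSILP}
\end{equation}
Admitting only multipliers in $\R^{(I)}_+$ gives Haar's \emph{finite support dual}
\begin{equation}\label{eq:FDSILP}
\begin{array}{rl}
\sup & \sum_{i\in I}u(i)b(i)\\
\text{s.t.} & \sum_{i\in I}u(i)a^k(i)=\phi_k,\quad k=1,\dots,n,\\
& u\in\R^{(I)}_+.
\end{array}\tag{FDSILP}
\end{equation}
Optimal values are written $v(\cdot)$, with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. None of the three programs is assumed feasible or bounded.

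\begin{question}\label{q}
Can \eqref{eq:DSILP} close a duality gap between \eqref{eq:SILP} and \eqref{eq:FDSILP}?
\end{question}

For $I=\N$ the question goes back to Anderson and Nash \cite[p.~66]{anderson-nash}. Basu, Martin and Ryan \cite[Theorem~2.4]{bmr} answered it in the negative by showing that $(\R^\N_+)'=\R^{(\N)}_+$. Their proof is by contradiction: it assembles infinitely many vectors into one at which the functional can have no finite value. The identity also follows from general theorems on Fr\'echet lattices \cite{hitchhiker}, or on Choquet's adapted spaces \cite{choquet,schmuedgen}.

Section~\ref{s:main} gives a simpler proof of both the identity and the theorem. It evaluates the functional at two explicit sequences. The first shows that the functional is given by a series, and the second counts the nonzero coefficients of that series. Both devices have classical antecedents, credited in Remark~\ref{rem:credit}. What we add is the observation that they make up a complete proof by themselves.

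Later work of Basu, Martin and Ryan \cite[Section~2]{bmr2} cautions that the equivalence of the two duals need not carry over to other index sets. Section~\ref{s:arbitrary} shows that it always does at the level of objective values, so the answer to Question~\ref{q} is no for every $I$. The two sections are logically independent.

\section{Main result}\label{s:main}

\begin{lemma}\label{lem:countable}
Let $\psi\in(\R^\N_+)'$ and set $u(i)=\langle e^i,\psi\rangle\ge 0$. Then $\langle y,\psi\rangle=\sum_{i\in\N}u(i)y(i)$ for all $y\in\R^\N$, and $u$ has finite support.
\end{lemma}

\begin{proof}
Given $y\in\R^\N$, let $z(i)=i\,|y(i)|$. For every $m\in\N$,
\begin{equation}\label{eq:tail}
\Big|\,y-\sum_{i=1}^m y(i)e^i\Big|\le\frac{z}{m},
\end{equation}
because the left side is $0$ at each index $i\le m$ and is $|y(i)|$ at each $i>m$. By \eqref{eq:monotone},
\[
\Big|\langle y,\psi\rangle-\sum_{i=1}^m u(i)y(i)\Big|\le\frac{\langle z,\psi\rangle}{m},
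\]
so the series $\sum_i u(i)y(i)$ converges to $\langle y,\psi\rangle$. Now take $y(i)=1/u(i)$ on $\supp(u)$ and $y(i)=0$ elsewhere. Each index in $\supp(u)$ contributes a term $1$ to this convergent series, so $\supp(u)$ is finite.
\end{proof}

\begin{remark}\label{rem:compare}
The proof of this statement in \cite[Lemma~2.1]{bmr} begins by finding one index beyond which $\psi$ annihilates all nonnegative sequences. Assuming there is none, it chooses a counterexample for each index, normalizes these vectors, checks that their sum exists, and shows that $\psi$ exceeds every integer at the sum. It then proves the representation for nonnegative sequences, and finally for all sequences by taking positive and negative parts. Proving the representation first removes these steps, because $z$ may then depend on $y$ and can simply be written down. In particular, no form of the axiom of choice is used.

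The lattice route needs two theorems: positive functionals on a Fr\'echet lattice are continuous \cite[Chapter~9]{hitchhiker}, and continuous functionals on $\R^\N$ have finite support \cite[Theorem~16.3]{hitchhiker}. The usual proof of the first again sums a sequence of counterexamples, using completeness to make the sum converge. The proof above needs no topology on $\R^\N$ and no infinite sum of vectors.
\end{remark}

\begin{remark}\label{rem:credit}
The idea of controlling a positive functional on the tail of a function by means of a faster growing function comes from Choquet's theory of adapted spaces \cite{choquet}. See \cite[Example~1.3 and Theorem~1.6]{schmuedgen}, where it is the last step in an integral representation theorem. That proof obtains a measure from the Hahn--Banach and Riesz theorems, reduces to nonnegative functions, and compares the integral with the functional in each direction. On $\R^\N$ the single estimate \eqref{eq:tail} does all of this. Testing a series against the reciprocals of its coefficients is the standard way to compute the dual of $\R^\N$ in the sense of K\"othe and Toeplitz \cite{koethe-toeplitz}.
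\end{remark}

The theorem of Basu, Martin and Ryan is now immediate.

\begin{theorem}\label{thm:main}
For $I=\N$, the programs \eqref{eq:DSILP} and \eqref{eq:FDSILP} have the same feasible solutions and the same objective function. Hence $v\eqref{eq:DSILP}=v\eqref{eq:FDSILP}$, and one of these values equals $v\eqref{eq:SILP}$ if and only if the other does.
\end{theorem}

\begin{proof}
By definition, \eqref{eq:FDSILP} is \eqref{eq:DSILP} with $(\R^\N_+)'$ replaced by its subset $\R^{(\N)}_+$. By Lemma~\ref{lem:countable}, the two sets are equal.
\end{proof}

\section{Duality gaps for arbitrary index sets}\label{s:arbitrary}

The program \eqref{eq:DSILP} evaluates $\psi$ only at $a^1,\dots,a^n$ and $b$. To compare objective values for a general index set, it is therefore enough to represent $\psi$ on a finite-dimensional subspace.

We do this with the induction on dimension that proves Richter's theorem on finitely atomic measures (\cite{richter}; see also \cite[Theorem~8.1]{schmuedgen}). An inequality in the spirit of \eqref{eq:tail} replaces the measure theory. The lemma below could also be deduced by combining Richter's theorem with Hewitt's integral representation of positive functionals \cite{hewitt}, but we use neither.

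The only outside fact needed is finite-dimensional separation \cite[Theorem~11.3]{rockafellar}: if $K$ is a nonempty convex subset of a finite-dimensional real vector space and $p\notin K$, then some nonzero linear functional $\ell$ satisfies $\ell(p)\le\ell(q)$ for all $q\in K$. The set $K$ need not be closed.

\begin{lemma}\label{lem:arbitrary}
Let $I$ be any set, let $\psi\in(\R^I_+)'$, and let $U\subseteq\R^I$ be a finite-dimensional subspace. Then some $u\in\R^{(I)}_+$ satisfies $\langle y,\psi\rangle=\sum_{i\in I}u(i)y(i)$ for all $y\in U$.
\end{lemma}

\begin{proof}
Suppose not, and for this $\psi$ let $U$ be a counterexample of least dimension. The restrictions to $U$ of the functionals in $\R^{(I)}_+$ form a convex cone in the dual space $U'$, and this cone does not contain $\psi|_U$. Every linear functional on $U'$ is evaluation at an element of $U$, so separation gives a nonzero $h\in U$ with
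\[
\langle h,\psi\rangle\le\sum_{i\in I}u(i)h(i)\qquad\text{for all }u\in\R^{(I)}_+ .
\]
Taking $u=te^i$ with $t\to\infty$ shows that $h\ge0$. Taking $u=0$ and using the positivity of $\psi$ then gives $\langle h,\psi\rangle=0$.

Let $J=\{i:h(i)=0\}$, with indicator function $\mathbf 1_J$. If $y\in\R^I$ vanishes on $J$, set $z=y^2/h$ off $J$ and $z=0$ on $J$. The arithmetic--geometric mean inequality gives
\[
2|y|\le mh+\frac{z}{m}\qquad\text{for all }m\in\N .
\]
By \eqref{eq:monotone}, $2|\langle y,\psi\rangle|\le\langle z,\psi\rangle/m$ for all $m$, so $\langle y,\psi\rangle=0$. It follows that $\langle y,\psi\rangle=\langle\mathbf 1_Jy,\psi\rangle$ for every $y\in\R^I$.

Since $h\ne0$ and $\mathbf 1_Jh=0$, the subspace $\{\mathbf 1_Jy:y\in U\}$ has smaller dimension than $U$. By minimality, some $u\in\R^{(I)}_+$ represents $\psi$ on it. For $y\in U$ we get
\[
\langle y,\psi\rangle=\langle\mathbf 1_Jy,\psi\rangle=\sum_{i\in J}u(i)y(i).
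\]
Thus $\mathbf 1_Ju$ represents $\psi$ on $U$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:arbitrary}
For every index set $I$, the feasible solutions of \eqref{eq:DSILP} and of \eqref{eq:FDSILP} attain the same set of objective values. In particular, $v\eqref{eq:DSILP}=v\eqref{eq:FDSILP}$, and if either dual has an optimal solution then both do.
\end{theorem}

\begin{proof}
Let $\psi$ be feasible for \eqref{eq:DSILP}. Lemma~\ref{lem:arbitrary}, applied to the span of $a^1,\dots,a^n,b$, gives a feasible solution of \eqref{eq:FDSILP} with objective value $\langle b,\psi\rangle$. The converse holds because $\R^{(I)}_+\subseteq(\R^I_+)'$.
\end{proof}

Both lemmas require $\psi$ to be defined at an auxiliary function $z$, which can be unbounded even when the data are bounded. This explains why smaller constraint spaces can behave differently. The following example, which is \cite[Example~3.5]{bmr} when $I=\{1/i:i\in\N\}$, shows the effect.

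\begin{example}
Let $I\subseteq(0,1]$ have infimum $0$, and consider
\[
\inf\,\{x_1 : x_1+t^2x_2\ge 2t\ \text{ for all } t\in I\}.
\]
The point $(\varepsilon,1/\varepsilon)$ is feasible for each $\varepsilon>0$, and letting $t\to0$ in the constraints gives $x_1\ge0$. So the optimal value is $0$.

A feasible $\psi$ for \eqref{eq:DSILP} would satisfy $\langle 1,\psi\rangle=1$ and $\langle t^2,\psi\rangle=0$. Applying it to $2\le mt^2+t^{-2}/m$ would give $2m\le\langle t^{-2},\psi\rangle$ for every $m$, which is impossible. Hence both duals are infeasible.

Now take as constraint space the functions on $I$ that have a finite limit as $t\to0$. This space contains the data but not $t^{-2}$. The limit is a positive functional on it, with values $1$, $0$, $0$ at the functions $1$, $t^2$, $2t$. It is therefore dual feasible with objective value $0$, and the gap closes. \hfill$\triangleleft$
\end{example}

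\end{document}
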